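\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{NTK-DFL Revisited: A Short Convergence Proof\\ via a Single Drift Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) alternates local training with averaging
between neighbors. NTK-DFL takes its local steps along a neural tangent kernel
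(NTK) approximation of the gradient, and Thompson, Yue, Wong, and Dai state an
explicit convergence bound for it. We give a self-contained one-page analysis:
one drift bound, one descent inequality, and completing a square. The published
bound is false for some of the step sizes it allows, so it cannot be proved
verbatim. We prove it with the published constants under two conditions. Its
denominator must be positive, and the step size must satisfy an explicit
inequality, which is automatic when the mixing parameter obeys
$\lambda\le180/181$. Counterexamples show that the first condition is necessary
and that the second is necessary up to an absolute factor. For every
$\lambda<1$, the same argument gives a corrected bound and the published
convergence rate.
\end{abstract}

\section{Introduction}

In decentralized federated learning (DFL), each client trains its own copy of a
model and periodically averages it with the copies held by its neighbors.
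Clients with different data pull their copies apart, and a convergence proof
must control this drift. NTK-DFL \citep{thompson} adds a second error, because
its local steps follow a model linearized through the neural tangent kernel
(NTK).

The main theorem of \citet[Theorem~4.5]{thompson} bounds the gradient of the
global loss at the average weight. Its proof rests on four lemmas. They estimate
powers of the mixing matrix, solve a recursion over local steps, unroll a second
recursion over rounds, and transfer gradient norms from the clients to their
average. How much of this is needed?

We show that one estimate can replace all four. We measure every iterate from
the average weight at the start of its round, and bound this distance by the
size of the steps actually taken. We never bound those steps by a constant: the
descent inequality contains a negative quadratic term that absorbs them. We make
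three contributions.
\begin{enumerate}
\item We prove a convergence bound for every step size and every mixing
parameter $\lambda<1$ (Theorem~\ref{thm:main}). The proof uses no matrix powers,
geometric sums, or induction over local steps.
\item We deduce the published bound, with its constants, under an explicit
condition, and a corrected bound without that condition
(Corollary~\ref{cor:published}). We also recover the published rate in full
(Corollary~\ref{cor:rate}).
\item We show that the published bound is false without such a condition, even
if the constants in its error terms are enlarged
(Section~\ref{sec:counter}).
\end{enumerate}

\section{Related Work}

\noindent\textbf{NTK-Based DFL}\quad
\citet{thompson} adapted the analysis of decentralized federated averaging by
\citet{sun}. \citet{xia} analyzed a momentum variant of NTK-DFL, but included
the effect of the graph in an assumed bias bound, so that result does not give
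the dependence on $\lambda$. We know of no second proof or earlier correction of
the NTK-DFL theorem.

\medskip\noindent\textbf{Decentralized and Local Gradient Methods}\quad
The shortest analyses we know bound the drift by a uniform gradient bound $B$
\citep{nedic09,stich,yu}. This gives an error of order $\eta^2B^2$ in the step
size $\eta$. It does not recover the NTK-DFL bound for small $\eta$, since $B^2$
appears there with $\eta^3$. Analyses in terms of data heterogeneity
\citep{lian,koloskova,takezawa} unroll the consensus error over time and then
absorb it into a descent inequality. They also treat stochastic gradients, which
we do not. The order of our heterogeneity term is known from these works.
\citet{koloskova} proved a lower bound for strongly convex losses, and
\citet{versini} computed the first-order bias in that setting. Our
counterexample is a nonconvex instance of the same effect, with a sharp
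constant.

\medskip\noindent\textbf{Proof Techniques}\quad
Our ingredients have precedents. Taking norms of whole trajectories is the
signal-energy or small-gain method of \citet{xu} and \citet{nedic17}.
Polarizing the inner product in the descent inequality is standard
\citep{lian,ajalloeian}. The auxiliary direction $z$ in our proof is the ideal
corrected direction behind SCAFFOLD \citep{scaffold}, used here only in the
analysis. The simplification comes from stating the descent inequality for $z$
client by client, so that a single drift bound closes the argument.

\section{Problem Statement}
\label{sec:problem}

There are $m$ clients with differentiable losses $\cL_i:\R^d\to\R$. In round
$k\in\{1,\dots,K\}$, client $i$ averages with its neighbors and then takes
$T\ge1$ steps of size $\eta>0$:
\begin{equation}\label{eq:update}
w_i^{(k,0)}=\sum_{j=1}^m\bM^{(k)}_{ij}w_j^{(k)},\qquad
w_i^{(k,t+1)}=w_i^{(k,t)}-\eta g_i^{(k,t)},\qquad
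w_i^{(k+1)}=w_i^{(k,T)}.
\end{equation}
Here $0\le t<T$, and $g_i^{(k,t)}$ is the NTK gradient, computed with the
Jacobian frozen at $w_i^{(k,0)}$. We use no property of it beyond
Assumption~\ref{as:ntk} below. The average weight is
$\bar w^{(k)}=\frac1m\sum_iw_i^{(k)}$.

We adopt three conventions from the proof in \citet[Appendix~G]{thompson}. All
clients take the same number $T$ of steps, they have equal weight in the
objective, and they start from a common point, $w_i^{(1)}=\bar w^{(1)}$.
Appendix~\ref{app:conventions} shows that the published bound fails without
either of the last two, and gives the form our theorem then takes.

\section{Theoretical Analysis}
\label{sec:theory}

This section states the bound and its consequences. The proofs are in
Appendix~\ref{app:math}.

\begin{definition}[Objective]
The global loss is $\cL=\frac1m\sum_i\cL_i$, with infimum $\cL^*>-\infty$.
\end{definition}

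\begin{definition}[Mixing matrices]
Let $\bP=\one\one^\top/m$. Each $\bM^{(k)}$ has row and column sums equal to
one, and $\|\bM^{(k)}-\bP\|_{\mathrm{op}}\le\lambda<1$. This includes the
symmetric matrices of \citet{thompson}, for which $\lambda$ is the second
largest absolute value of an eigenvalue.
\end{definition}

\begin{assumption}[Losses]\label{as:loss}
There are constants $L,B>0$ and $\sigma\ge0$ such that, for all $i$ and $w$,
(a)~$\nabla\cL_i$ is $L$-Lipschitz,
(b)~$\frac1m\sum_j\|\nabla\cL_j(w)-\nabla\cL(w)\|^2\le\sigma^2$, and
(c)~$\|\nabla\cL_i(w)\|\le B$.
\end{assumption}

\begin{assumption}[NTK error]\label{as:ntk}
For all $i,k,t$, we have $\|g_i^{(k,t)}-\nabla\cL_i(w_i^{(k,t)})\|\le\delta$.
\end{assumption}

These are the assumptions of \citet{thompson}, who write $\sigma_g$ and
$\delta_{\mathrm{NTK}}$ for $\sigma$ and $\delta$. Put
$\Delta=\cL(\bar w^{(1)})-\cL^*$ and
\[
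x=\eta TL,\qquad \rho=\frac{x}{1-\lambda},\qquad A=\frac{2\Delta}{K\eta T},\qquad
G=\Bigl(\frac1K\sum_{k=1}^K\|\nabla\cL(\bar w^{(k)})\|^2\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:ntk}, for every $\eta>0$,
\begin{align}
(1-x-\rho^2)\,G^2&\le A+(\delta+\rho\sigma)^2,\label{eq:main1}\\
(1-x)\,G^2&\le A+2\delta B+\rho^2(\sigma^2+G^2).\label{eq:main2}
\end{align}
Inequality \eqref{eq:main1} does not require Assumption~\ref{as:loss}(c).
\end{theorem}

In this notation, Theorem~4.5 of \citet{thompson} asserts that for $0<x\le1/8$,
\begin{equation}\label{eq:P}
\min_{1\le k\le K}\|\nabla\cL(\bar w^{(k)})\|^2
\le\frac{2\Delta}{K\gamma}+\alpha+\beta,\tag{P}
\end{equation}
where
\begin{align*}
\gamma&=\eta T\,[1-32x(1+x)],\\
\alpha&=\frac{\eta T}{\gamma}\,\bigl[16x(1+x)(\delta^2+\sigma^2)+2\delta B\bigr],\\
\beta&=\frac{\eta T}{\gamma}\,512x(1+x)\rho^2(\delta^2+\sigma^2+B^2).
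\end{align*}

\begin{corollary}[The published bound]\label{cor:published}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:ntk} hold and that
$\gamma>0$.
\begin{enumerate}
\item[(i)] The bound \eqref{eq:P} holds, even with $G^2$ on the left, if
\begin{equation}\label{eq:cond}
\theta:=16x+512x\rho^2\ \ge\ \min\{\rho^2,1\}.
\end{equation}
Any one of the conditions $\lambda\le180/181$, $x\le16(1-\lambda)^2$, and
$x\ge1/512$ implies \eqref{eq:cond}.
\item[(ii)] Whether or not \eqref{eq:cond} holds, \eqref{eq:P} is true with
$\beta$ replaced by $\beta/(512x)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[The published rate]\label{cor:rate}
Under Assumptions~\ref{as:loss} and~\ref{as:ntk}, let $c>0$ and
$\eta=c/(L\sqrt{KT})\le1/(8LT)$. Then, for every $\lambda<1$,
\[
\frac78\,G^2\le\frac{2L\Delta}{c\sqrt{KT}}
+\frac{c^2\,T(\sigma^2+B^2)}{(1-\lambda)^2K}+2\delta B.
\]
\end{corollary}

Corollary~\ref{cor:rate} implies the rate in \citet[Corollary~4.6]{thompson} and
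removes its term of order $\sqrt{T/K}$. That rate is therefore correct on every
network, although the bound from which it was derived is not.

\section{Counterexamples}
\label{sec:counter}

\noindent\textbf{Sign of the Denominator}\quad
We have $\gamma>0$ exactly when $x<(3\sqrt2-4)/8\approx0.0303$. On the rest of
the range $x\le1/8$, the right side of \eqref{eq:P} is negative or undefined.
The hypothesis $\gamma>0$ is thus necessary.

\medskip\noindent\textbf{Slow Mixing}\quad
A second failure occurs with $\gamma>0$. In bounding the inner product term, the
proof in \citet[Appendix~G]{thompson} replaces the distance from $w_i^{(k,t)}$
to $\bar w^{(k)}$ by its distance to the client's own starting point in that
round. This drops the disagreement inherited from earlier rounds. The next
result, proved in Appendix~\ref{app:lower}, shows that the dropped term can
dominate.

\begin{proposition}\label{prop:lower}
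Fix $L,\eta>0$, $T\ge1$, and $\lambda\in(0,1)$, and let $r=\min\{\rho,1/6\}$.
There are two losses on $\R$ and a symmetric mixing matrix with positive entries
and eigenvalues $1,\lambda$ with the following property. The assumptions hold
with $\delta=0$, $\sigma=1$, and $B=7/6$, and the iterates started at zero
satisfy
\[
|\cL'(\bar w^{(k)})|\ge\lambda r(1-3r)\qquad\text{for all }k\ge1.
\]
\end{proposition}

On this instance, the right side of \eqref{eq:P} tends, as $K\to\infty$, to
\[
F=\frac{(1+x)\bigl(16x+\frac{85}{36}\cdot512x\rho^2\bigr)}{1-32x(1+x)}.
\]
So \eqref{eq:P} fails for large $K$ whenever $H:=\lambda^2r^2(1-3r)^2$ exceeds
$F$. For example, $\lambda=0.999$ and $x=5\cdot10^{-5}$ give $H>0.0018$ and
$0<F<0.001$. The failure persists when clients pool their neighbors' data as
NTK-DFL prescribes (Appendix~\ref{app:pool}).

\medskip\noindent\textbf{Sharpness}\quad
The same instance has three further consequences.
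\begin{enumerate}
\item \emph{The constant $16$ in Corollary~\ref{cor:published}(i) is optimal.}
Fix $C>0$, set $x=C(1-\lambda)^2$, and let $\lambda\to1$. Then $\rho^2=Cx\to0$
and $H/F\to C/16$. Hence \eqref{eq:P} fails for each $C>16$. Since $C$ is
arbitrary, no constant multiple of $\alpha+\beta$ repairs it.
\item \emph{Condition \eqref{eq:cond} is necessary up to a factor of $400$.}
Suppose that $\theta\le\min\{\rho^2,1\}/400$. Since $16x\le\theta$, we get
$x\le1/6400$ and $(1-\lambda)^2\le x/6400$. It follows that $\gamma>0$ and
$F\le2.4\,\theta$, whereas $H\ge\lambda^2\min\{\rho^2,1\}/144\ge2.7\,\theta$.
\item \emph{The leading constant in \eqref{eq:main1} is optimal.}
For $\delta=0$, $\sigma=1$, and $K\to\infty$, the upper bound on $G^2$ is
$\rho^2/(1-x-\rho^2)$. Its ratio to $H$ tends to one as $\rho\to0$ and
$\lambda\to1$.
\end{enumerate}

\section{Conclusion and Future Work}

One drift bound and one descent inequality suffice to analyze NTK-DFL. They give
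the published rate on every network, and the published constants under a
condition that is necessary up to an absolute factor. We have not located the
exact boundary of validity of \eqref{eq:P} within that factor. Like the original
analysis, ours fixes the number of local steps. The implemented method lets each
client choose its own stopping time, and covering that rule would need a further
argument.

\section*{Impact Statement}
This work simplifies and corrects a guarantee for an existing algorithm. It
introduces no new training method or data.

\appendix

\section{Mathematical Analysis}
\label{app:math}

Let $\E_k$ denote the average over $1\le i\le m$ and $0\le t<T$ in round $k$,
and let $\E=\frac1K\sum_{k=1}^K\E_k$. Then $\rms{v}=(\E\|v\|^2)^{1/2}$ is a norm
on arrays $v=(v_i^{(k,t)})$. Define
\[
p^{(k)}=\nabla\cL(\bar w^{(k)}),\qquad
z_i^{(k,t)}=g_i^{(k,t)}-\nabla\cL_i(\bar w^{(k)})+p^{(k)},\qquad Z=\rms{z}.
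\]
Thus $\rms{p}=G$ and $\E_kz=\E_kg$. By Assumption~\ref{as:loss}(b),
$\rms{g}\le\sigma+Z$.

\begin{lemma}[Drift]\label{lem:drift}
$L\rms{w-\bar w}\le\rho\rms{g}$.
\end{lemma}

\begin{proof}
Let $R_k=\max_{0\le t\le T}\bigl(\frac1m\sum_i\|w_i^{(k,t)}-\bar w^{(k)}\|^2\bigr)^{1/2}$,
and set $R_0=0$ and $\bar w^{(0)}=\bar w^{(1)}$. The rows of $\bM^{(k)}-\bP$ sum
to zero, so
\[
w_i^{(k,t)}-\bar w^{(k)}
=\sum_j(\bM^{(k)}-\bP)_{ij}\bigl(w_j^{(k)}-\bar w^{(k-1)}\bigr)
-\eta\sum_{u<t}g_i^{(k,u)}.
\]
The vectors $w_j^{(k)}-\bar w^{(k-1)}$ have root mean square at most $R_{k-1}$:
they vanish for $k=1$, and $w_j^{(k)}=w_j^{(k-1,T)}$ otherwise. Taking the root
mean square over clients, with Cauchy--Schwarz for the sum over $u$, gives
\[
R_k\le\lambda R_{k-1}+\eta T\,(\E_k\|g\|^2)^{1/2}.
\]
Now take the root mean square over rounds. Since $R_0=0$, the triangle
inequality gives $\rms{R}\le\lambda\rms{R}+\eta T\rms{g}$. The claim follows
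because $\rms{w-\bar w}\le\rms{R}$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
$G^2+(1-x)Z^2\le A+\rms{z-p}^2$.
\end{lemma}

\begin{proof}
Mixing preserves the average, so $\bar w^{(k+1)}=\bar w^{(k)}-\eta T\,\E_kz$.
By smoothness and $\|\E_kz\|^2\le\E_k\|z\|^2$,
\[
\cL(\bar w^{(k+1)})\le\cL(\bar w^{(k)})-\eta T\,\E_k\langle p,z\rangle
+\tfrac12\eta T\,x\,\E_k\|z\|^2.
\]
Summing over $k$ gives $2\E\langle p,z\rangle\le A+xZ^2$. The left side equals
$G^2+Z^2-\rms{z-p}^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $\kappa=1-x-\rho^2$ and $\epsilon=\delta+\rho\sigma$. Both claims are
trivial if $\kappa\le0$, so let $\kappa>0$. The entries of $z-p$ are
$g_i^{(k,t)}-\nabla\cL_i(\bar w^{(k)})$. Hence Assumption~\ref{as:ntk},
smoothness, and Lemma~\ref{lem:drift} give
\[
\rms{z-p}\le\delta+L\rms{w-\bar w}\le\delta+\rho\rms{g}\le\epsilon+\rho Z.
\]
Insert this in Lemma~\ref{lem:descent} and complete the square in $Z$:
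\[
G^2\le A+\epsilon^2+2\epsilon\rho Z-\kappa Z^2
\le A+\epsilon^2+\frac{\epsilon^2\rho^2}{\kappa}
\le\frac{A+\epsilon^2}{\kappa}.
\]
The last step uses $\kappa+\rho^2\le1$. This proves \eqref{eq:main1}.

For \eqref{eq:main2}, let $y=\sqrt\kappa\,G\le B$ and
$s=(A+\rho^2\sigma^2)^{1/2}$. By \eqref{eq:main1}, $y\le\delta+s$. Therefore
$2y^2\le2\delta y+2sy\le2\delta B+s^2+y^2$, which rearranges to
\eqref{eq:main2}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:published} and~\ref{cor:rate}}]
Inequality \eqref{eq:main2} is trivially true with $1$ in place of $\rho^2$.
Under \eqref{eq:cond}, it therefore holds with $\theta$ in place of $\rho^2$.
Move $16xG^2$ to the left and use $G\le B$ on the right:
\[
(1-17x)\,G^2\le A+2\delta B+16x\sigma^2+512x\rho^2(\sigma^2+B^2).
\]
Since $0<\gamma/(\eta T)\le1-17x$, this implies \eqref{eq:P} term by term.

The inequality $\theta\ge\rho^2$ is equivalent to $x-512x^2\le16(1-\lambda)^2$.
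This is clear if $x\le16(1-\lambda)^2$ or $x\ge1/512$. It also holds if
$\lambda\le180/181$, because $x-512x^2\le1/2048<16/181^2$. This proves~(i).

Finally, \eqref{eq:main2} and $G\le B$ give
$(1-x)G^2\le A+2\delta B+\rho^2(\sigma^2+B^2)$. Part~(ii) follows from
$0<\gamma/(\eta T)\le1-x$, and Corollary~\ref{cor:rate} follows on substituting
$x=c\sqrt{T/K}\le1/8$.
\end{proof}

\section{Additional Details on the Counterexamples}

Nothing in this appendix is needed for the results of
Section~\ref{sec:theory}.

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

We choose a global gradient that is a narrow bump. The two clients leave the
bump on opposite sides, and their average stalls near its peak.

First suppose that $L=1$ and $\eta T=r(1-\lambda)$. Define
\[
b=\lambda r(1-r),\qquad \phi(w)=\max\{(1-r)b-|w|,\,0\},\qquad
\Phi(w)=\int_0^w\phi(v)\,dv,
\]
and take
\[
\cL_\pm(w)=\Phi(w)\mp w,\qquad
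\bM=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.
\]
The function $\phi$ is $1$-Lipschitz with $0\le\phi\le r$, and $\cL=\Phi$ is
bounded. With exact gradients, the assumptions hold with $\delta=0$, $\sigma=1$,
and $B=7/6$.

Write the two weights as $w_\pm=a\pm D$. Mixing fixes $a$ and multiplies $D$ by
$\lambda$. A local step acts by
\[
a\leftarrow a-\tfrac\eta2\bigl(\phi(w_+)+\phi(w_-)\bigr),\qquad
D\leftarrow D+\eta-\tfrac\eta2\bigl(\phi(w_+)-\phi(w_-)\bigr),
\]
so it increases $D$ by at least $\eta(1-r)$. Let $D_k$ be the value just after
mixing in round $k$. Then $D_1=0$ and $D_{k+1}\ge\lambda D_k+(1-\lambda)b$.
Hence $D\ge b(1-\lambda^{k-1})$ throughout round $k$.

We claim that $|a|\le rb$ at all times. If this holds before a step in round
$k$, then $|w_\pm|\ge D-|a|\ge(1-r)b-b\lambda^{k-1}$. So
$\phi(w_\pm)\le b\lambda^{k-1}$, and the step moves $a$ by at most
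$\eta b\lambda^{k-1}$. These bounds sum over all steps to
$\eta Tb/(1-\lambda)=rb$. As $a$ starts at zero, the claim follows by induction.
Consequently,
\[
\cL'(\bar w^{(k)})=\phi(\bar w^{(k)})\ge(1-2r)b\ge\lambda r(1-3r).
\]

For general $L$ and $\eta$, put $q=Lr/\rho\le L$ and use the losses
$\cL_\pm(qw)/q$. Their derivatives are $q$-Lipschitz and take the same values as
before. The rescaled weights $qw_\pm$ follow the recursion above with step size
$q\eta$, and $q\eta T=r(1-\lambda)$. \qed

\subsection{Pooling the Neighbors' Data}
\label{app:pool}

With equal sample counts, NTK-DFL averages weights uniformly over a closed
neighborhood and computes its step from all the data in that neighborhood. The
counterexample can be realized under exactly these rules.

Join two cliques of size $n\ge3$ by a perfect matching. Uniform neighborhood
averaging is symmetric, with eigenvalues $1$, $(n-1)/(n+1)$, and $\pm1/(n+1)$.
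Thus $\lambda=(n-1)/(n+1)$. Take $L=T=1$ and $\eta=(1-\lambda)/6$, so that
$r=\rho=1/6$ and there is no stopping time to select. Use the model $f(w)=w$,
whose linearization is exact, and the sample loss $\ell(f,y)=\Phi(f)-yf$. The
analysis of \citet{thompson} allows a general loss. Give each client one sample,
with label $1/\lambda$ in the first clique and $-1/\lambda$ in the second.

The mean label in a closed neighborhood is $\pm1$, so the NTK gradient is
$\phi(w)\mp1$. Started at zero, the weights stay equal within each clique and
follow the recursion of Appendix~\ref{app:lower}. The left side of \eqref{eq:P}
is therefore at least $\lambda^2/144$ for every $K$. The assumptions hold with
$\delta=1/\lambda-1$, $\sigma=1/\lambda$, and $B=1/\lambda+1/6$. As
$n\to\infty$, both $x$ and $\delta$ tend to zero while $\rho$ is fixed, so
$\gamma>0$ eventually and $\alpha+\beta\to0$. Hence \eqref{eq:P} fails when $n$,
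and then $K$, is large.

\subsection{Client Weights and Initialization}
\label{app:conventions}

Both examples below use two clients, exact gradients, and $T=1$. In each, the
right side of \eqref{eq:P} can be made arbitrarily small by taking $\eta$ small
and then $K$ large.

\medskip\noindent\textbf{Unequal Client Weights}\quad
Let $\bM=\bP$ and $\cL_\pm'(w)=\tanh w\pm\frac12$, and start at zero. The
average stays at zero, where the objective $\frac34\cL_++\frac14\cL_-$ has
derivative $\frac14$. So \eqref{eq:P} fails for a weighted objective with
symmetric mixing.

Theorem~\ref{thm:main} does extend to $\cL=\sum_i\pi_i\cL_i$, for a positive
probability vector $\pi$, if $\bM^{(k)}\one=\one$ and
$\pi^\top\bM^{(k)}=\pi^\top$. Weight every client average by $\pi$, put
$\bP=\one\pi^\top$, and take the operator norm in $\ell^2(\pi)$. The proof is
unchanged.

\medskip\noindent\textbf{Different Starting Points}\quad
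Give both clients the loss with derivative $\max\{-1,\min\{w,1\}\}$, and use the
matrix of Appendix~\ref{app:lower} with $\lambda=1/2$. Start them at $1\pm D$.
If $D$ is large enough in terms of $K$ and $\eta$, their gradients are $\pm1$
for $K$ rounds. The average then stays at $1$, where the gradient is $1$. The
right side of \eqref{eq:P} does not depend on $D$, so \eqref{eq:P} fails.

To allow different starting points in Theorem~\ref{thm:main}, take
$R_0=(\frac1m\sum_i\|w_i^{(1)}-\bar w^{(1)}\|^2)^{1/2}$ in
Lemma~\ref{lem:drift}. Its last step becomes
$\rms{R}\le\lambda(\rms{R}+R_0/\sqrt K)+\eta T\rms{g}$. The theorem then holds
with $\delta$ replaced by $\delta+\lambda LR_0/((1-\lambda)\sqrt K)$.

\end{document}
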